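# The Core of Approval-Based Multiwinner Voting with Candidate Qualities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker, Greger, and Peters recently proved that every approval-based committee election has a core-stable committee. We ask what remains of this theorem when candidates carry quality scores and voters value the summed quality of their approved winners. We show that the core can then be empty, and that no constant-factor approximation of it need exist. However, an arbitrarily small increase of the quota restores a constant factor, and we determine the optimal rate. If deviating groups must exceed their proportional size by a factor $1+\varepsilon$, the best utility factor that can be guaranteed for all committee sizes is $\Theta(1/\varepsilon)$, and a polynomial-time rule attains it. For committees of size $k$, the optimal factor is $\Theta(k)$ under the Droop quota and lies between $\Omega(k^{1/3})$ and $O(\sqrt{k\log k})$ under the Hare quota. With reciprocal entitlements, our rule combines the $O(1/\varepsilon)$ guarantee with $\frac34$ of the optimal summed quality.

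## 1 Introduction

In approval-based multiwinner voting, proportionality means that a group of voters should control a share of the seats that matches its size. The *core* takes this idea literally: no group should be able to fill its share of the seats in a way that all its members prefer to the elected committee. Whether such a committee always exists was open for almost a decade, until Becker, Greger, and Peters (2026) proved that it does, even under the Droop quota.

Boehmer, Dong, Kreisel, and Utke (2026) observe that candidates often differ in reliability, relevance, or merit, and they give each candidate an exogenous *quality* score. Their value-based axioms measure a voter's satisfaction by the summed quality of her approved winners. This is a mild departure from approval voting, because all supporters of a candidate agree on what the candidate is worth. In particular, Condorcet cycles among candidates cannot occur, and these cycles are the usual reason why the core is empty under additive utilities.

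Boehmer et al. show that value-EJR, which protects groups with commonly approved candidates, is always satisfiable. We ask whether arbitrary groups can be protected as well.

### 1.1 Our Contributions

We study the *value-core* and its approximations. A committee is in the $(\alpha,\beta)$-value-core if no group with $\beta$ times the usual size can raise the utility of all its members by a factor greater than $\alpha$. There is no additive or "up to one candidate" allowance. Table 1 summarizes our results.

| Voters needed to claim $\ell$ seats | Factor that can be impossible | Factor achieved in polynomial time |
|---|---|---|
| at least $(1+\varepsilon)\ell n/k$ | $10^{-5}/\varepsilon$, for $\varepsilon\le10^{-9}$ and some $k$ | $258/\varepsilon$, for $\varepsilon\le 1$ and all $k$ |
| at least $\ell n/k$ (Hare) | $\Omega(k^{1/3})$ | $O(\sqrt{k\log k})$ |
| more than $\ell n/(k+1)$ (Droop) | $\lfloor k/5\rfloor/3$, for $k\ge20$ | $k$ |

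*Table 1: Bounds on the utility factor $\alpha$. If all qualities are equal, $\alpha=1$ is achievable in every row.*

Our main result is the tight trade-off in the first row. In Section 3, we obtain the upper bound with an expanding approvals rule that looks ahead. It elects candidates with surplus support early and lets their supporters keep the surplus for later purchases. The same rule gives the upper bound for the Hare quota. Since it also handles candidate costs, it applies to the reciprocal entitlements of Boehmer et al.

In Section 4, we prove the lower bounds. Five distinct qualities already rule out every constant factor under the Hare quota. The matching bound of $\Omega(1/\varepsilon)$ needs a different construction, together with a lemma that turns counterexamples with costs into ordinary committee elections. Our counterexamples have very many candidates, and we make no attempt to optimize constants.

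### 1.2 Related Work

Aziz et al. (2017) introduced the core to approval-based elections. Under additive utilities it can be empty, and no purely multiplicative approximation exists (Fain et al., 2018; Munagala et al., 2022b). Utility approximations therefore usually grant each voter an additional candidate or an additive term (Fain et al., 2018; Peters et al., 2021; Munagala et al., 2022b; Skowron, 2026). With qualities, that one candidate may be worth far more than everything the voter receives.

Jiang et al. (2020) relax the group size instead. They show that $\beta=32$ suffices for all monotone preferences, and that every $\beta<2$ can fail for rankings. Representing their rankings by geometrically spaced utilities shows that, for additive utilities and $\beta<2$, no finite $\alpha$ can be guaranteed. Our results place qualities strictly between approvals and additive utilities: a constant $\alpha$ is possible for every $\beta>1$, but not for $\beta=1$.

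Quality-weighted approvals are the *uniform utilities* of Kraiczy et al. (2025). The closest negative result we know is due to Maly (2023), who shows that the exact core can be empty in participatory budgeting with cost utilities. His examples need unequal costs, whereas every candidate in our model takes one seat.

Our rule builds on the expanding approvals rules of Aziz and Lee (2020) and Boehmer et al. Its preprocessing adapts the local search for smoothed Nash welfare of Fain et al. (2018). Certifying stability by personalized prices is standard (Munagala et al., 2022a), and voter reserves are also central to Becker et al. (2026).

## 2 Model

Let $V$ be a set of $n$ voters and $C$ a set of $m$ candidates. Voter $i$ approves $A_i\subseteq C$, and $V[c]$ denotes the supporters of $c$. Each candidate has a quality $h_c\in(0,1]$, and a committee is a set of $k$ candidates. We write $h(X)=\sum_{c\in X}h_c$ and $u_i(X)=h(A_i\cap X)$. All input numbers, including $\varepsilon$, are rational.

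**Definition 2.1.** For $\alpha,\beta\ge1$, a committee $W$ is in the *$(\alpha,\beta)$-value-core* if there are no nonempty $S\subseteq V$ and $T\subseteq C$ with
$$|S|\ge\beta|T|\frac nk\qquad\text{and}\qquad u_i(T)>\alpha\,u_i(W)\quad\text{for all }i\in S.$$
The *Droop $\alpha$-value-core* is defined with the size condition $|S|>|T|\frac n{k+1}$ instead.

Committees in the $(1,1)$-value-core satisfy value-EJR. Scaling all qualities does not affect Definition 2.1, so our constructions may use qualities above $1$.

**Priced Elections.** In a *priced election*, each voter has a budget $b_i>0$ and each candidate has a cost $\kappa_c\ge1$. We write $b(S)$ and $\kappa(T)$ for the corresponding sums. A pair $(S,T)$ with $S\ne\emptyset$ *$\alpha$-blocks* a set $W$ if $b(S)\ge\kappa(T)$ and $u_i(T)>\alpha u_i(W)$ for all $i\in S$. Supersets of unblocked sets are unblocked.

Definition 2.1 is the case of unit costs and $b_i=k/(\beta n)$. Conversely, a unit-cost election with $b(V)=k/\beta$ becomes an ordinary instance once we split the voters into clones of equal budget. Every blocking pair remains blocking.

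## 3 Designing Approximately Stable Rules

Expanding approvals rules buy candidates in order of decreasing quality. A voter may then spend her entire budget on her first winner. In a deviation, the same budget could top up many candidates that each fall just short of the quota, and she would gain from all of them. Our rule limits this effect in two ways.

First, it spends a small amount on a *seed*. Throughout, we read $\min\{1,x/0\}$ as $1$.

**Lemma 3.1.** *For every priced election and $\mu\ge1$, there is a set $X$ with $\kappa(X)\le2b(V)/\mu$ and*
$$\sum_{i\in V[c]}b_i\min\Big\{1,\frac{h_c}{u_i(X)}\Big\}\le9\mu\kappa_c\qquad\text{for all }c\notin X.$$
*It can be computed in time polynomial in the input size and $b(V)$.*

Second, it elects candidates with surplus support ahead of their turn.

**Definition 3.2.** The *look-ahead rule* takes a priced election whose qualities are powers of two, a seed $X$, a number $q\in(0,1)$, and a number $R=2^L\ge4$. It starts with $W=X$ and all voters *waiting*. A clock $t$ runs down through the powers of two, from the smallest one $t_0\ge Rm$ to the minimum quality.

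When voter $i$ *enters*, she stops waiting, and we record the time $t_i$ and a value $v_i$. Afterwards she is *bidding* as long as $u_i(W)<t_i$, and *done* otherwise. Round $t$ has three steps.

1. Every waiting voter with $u_i(X)\ge t/R$ enters with $v_i=t/R$.
2. For a candidate $c\notin W$ with $t/R<h_c<t$, each waiting supporter offers $b_i\big(1-\frac t{Rh_c}\big)$. While some such $c$ is offered at least $q\kappa_c$, add it to $W$ and collect the offers. Its waiting supporters enter with $v_i=h_c$.
3. For a candidate $c\notin W$ with $h_c=t$, each waiting supporter offers $b_i$, and each bidding supporter offers $b_i\frac{h_c}{2Rv_i}$. While some such $c$ is offered at least $q\kappa_c$, add it to $W$ and collect the offers. Its waiting supporters enter with $v_i=h_c$.

**Theorem 3.3.**

*(a) For every priced election and $\varepsilon\in(0,1]$, a set of cost at most $(1+\varepsilon)b(V)$ that is not $(258/\varepsilon)$-blocked can be computed in time polynomial in the input size and $b(V)$. In particular, a committee in the $(258/\varepsilon,1+\varepsilon)$-value-core can always be computed in polynomial time.*

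*(b) For $k\ge2$, a committee in the $(O(\sqrt{k\log k}),1)$-value-core can always be computed in polynomial time.*

We prove Lemma 3.1 and Theorem 3.3 in Appendix A.

Part (a) also reconciles stability with quality maximization. Boehmer et al. (2026, Section 5.2) prove the following: if $\sum_{c\in W}1/h_c\le k$, then filling the remaining seats with the best remaining candidates yields at least $\frac34$ of the maximum summed quality of any committee. Taking $\kappa_c=1/h_c$ and $b_i=k/((1+\varepsilon)n)$ gives a core guarantee for their reciprocal entitlements.

**Corollary 3.4.** *For every $\varepsilon\in(0,1]$, one can compute in polynomial time a committee $W$ that has at least $\frac34$ of the optimal summed quality and satisfies the following. Whenever $S\ne\emptyset$ and $|S|\ge(1+\varepsilon)\frac nk\sum_{c\in T}\frac1{h_c}$, some $i\in S$ has $u_i(T)\le\frac{258}\varepsilon u_i(W)$.*

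## 4 Limits of Core Stability

In all our counterexamples, a few *sponsors* top up many nearly affordable candidates. The difficulty is to prevent the committee from doing the same with the sponsors' budgets.

### 4.1 The Hare Quota

**Theorem 4.1.** *Let $a\ge2$ be an integer, $1\le\alpha<a$, and $k\ge16a^3+8a$. There is an instance with committee size $k$ and five distinct qualities whose $(\alpha,1)$-value-core is empty.*

*Proof.* Let $M=2a$ and $N=4a^3$. We build a unit-cost election with four disjoint *regions*. For $g\in[M]$ and $r\in[N]$, each region has a sponsor $s_g$ of budget $\frac12$, a voter $p_r$ of budget $1-\frac1{2N}$, and voters $z_{g,r}$ and $o_r$ of budget $\frac1{2N}$. Its candidates are as follows.

| Candidate | Quality | Supporters |
|---|---|---|
| $c_g$ | $a^4$ | $s_g,z_{g,1},\dots,z_{g,N}$ |
| $d_{g,r}$ | $a^3$ | $z_{g,r},p_r$ |
| $f_{g,r}$ | $a^2$ | $s_g,p_r$ |
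| $e_r$ | $a$ | $o_r,p_r$ |

For every set of $2N$ of the $o$-voters, taken from any regions, we add a *pool* candidate of quality $1/k$ approved by exactly this set. The total budget is $4(M+N)=16a^3+8a$. If $k$ is larger, we add voters of budget $1$ who each approve only a private candidate of quality $a$. These candidates must be elected, which leaves $4(M+N)$ seats.

Suppose that a committee $W$ is not $\alpha$-blocked. The supporters of any candidate can afford it, so

$$\text{every candidate }c\text{ has a supporter with utility greater than }h_c/a.\tag{1}$$

Let $\nu(p)$ be the number of winners approved by $p$. By (1) for $e_r$, we have $\nu(p_r)\ge1$, since the pool gives $o_r$ utility at most $1$.

Suppose that $c_g\notin W$. By (1), $s_g$ has utility above $a^3$, so $W$ contains at least three candidates $f_{g,r}$. For each of them, (1) for $d_{g,r}$ gives $\nu(p_r)\ge2$, and hence $\nu(p_r)-1\ge\nu(p_r)/2$. If $D$ of the candidates $c_g$ are missing over all regions, then $\sum_p(\nu(p)-1)\ge3D/2$. The regions thus use at least $4M-D+4N+3D/2$ seats. It follows that $D=0$, that every $\nu(p_r)$ equals $1$, and that no pool candidate is elected.

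By (1) for the pool, fewer than $2N$ of the $o$-voters have utility zero. So in some region, $Y=\{r:e_r\in W\}$ has more than $N/2$ elements. Fewer than $N/2$ candidates $f_{g,r}$ of this region are elected, so one of its sponsors $s_g$ approves fewer than $N/(2M)=a^2$ of them. Her utility is below $2a^4$.

Together with the voters $p_r$ for $r\in Y$, she can afford $\{f_{g,r}:r\in Y\}$. This gives her more than $2a^5$ and raises each such $p_r$ from $a$ to $a^2$, a contradiction. ∎

### 4.2 The Optimal Trade-Off

**Theorem 4.2.** *For every $\varepsilon\in(0,10^{-9}]$, there is an instance whose $(10^{-5}/\varepsilon,1+\varepsilon)$-value-core is empty.*

We first show that a counterexample may use costs, provided that it withstands repeated purchases of the same candidate. For a multiset of candidates, costs and utilities count multiplicities. Deviations remain sets.

**Lemma 4.3.** *Suppose that in some priced election with integer costs, every multiset of cost at most $(1+2\varepsilon)b(V)$ is $\alpha$-blocked. Then some instance has an empty $(\alpha,1+\varepsilon)$-value-core.*

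*Proof.* Let $\Lambda$ be a common multiple of the costs. Take $z$ copies of the electorate and divide all budgets by $\Lambda$. For every candidate $c$ and every set of $\Lambda/\kappa_c$ copies, create a unit-cost candidate of quality $h_c$, approved by the supporters of $c$ in these copies. Choose $z$ large and such that $k=(1+\varepsilon)z\,b(V)/\Lambda$ is an integer. Add unapproved candidates if there are fewer than $k$ candidates.

A committee induces in each copy a multiset that gives its voters the same utilities. Each winner contributes cost at most $\Lambda$ over all copies, so the average cost per copy is at most $(1+\varepsilon)b(V)$. By Markov's inequality, at least $\varepsilon z/(1+2\varepsilon)$ copies have cost at most $(1+2\varepsilon)b(V)$ and are therefore blocked.

The number of possible pairs $(S,T)$ does not depend on $z$. So for large $z$, some $\Lambda$ copies are blocked by the same pair. For each $c\in T$, split these copies into $\kappa_c$ equal parts and take the corresponding $\kappa_c$ candidates. This uses $\kappa(T)$ seats. The $\Lambda$ copies of $S$ have total budget $b(S)\ge\kappa(T)$, and each copy of $i\in S$ obtains $u_i(T)$. Hence the committee is $\alpha$-blocked. ∎

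**Lemma 4.4.** *Let $a>16000$ be a multiple of $1000$ and let $1\le\alpha<a$. There is a priced election with integer costs in which every multiset of cost at most $\big(1+\frac1{26000a}\big)b(V)$ is $\alpha$-blocked.*

The proof is in Appendix B. The idea is to place the sponsors in long chains. Releasing a sponsor from her candidate shifts the rest of her chain and saves almost nothing. If many chains shift, an expensive *trigger* candidate must be elected. The trigger takes up the budgets of the voters who made the sponsors' candidates nearly affordable.

*Proof of Theorem 4.2.* Let $a$ be the largest multiple of $1000$ with $a\le1/(52000\varepsilon)$. Then $a>16000$, $a>10^{-5}/\varepsilon$, and $2\varepsilon\le1/(26000a)$. Apply Lemmas 4.4 and 4.3. ∎

### 4.3 The Droop Quota

Theorem 3.3(b) uses the small gap between $n/k$ and $n/(k+1)$. Without this gap, a simple greedy rule is optimal up to a constant.

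**Theorem 4.5.** *A committee in the Droop $k$-value-core can always be computed in polynomial time. For every $k\ge20$, the Droop $(\lfloor k/5\rfloor/3)$-value-core can be empty.*

*Proof of the upper bound.* Consider the candidates in order of decreasing quality. Elect $c$ if more than $n/(k+1)$ of its supporters approve no earlier winner. The resulting set $W$ has at most $k$ members.

Suppose that $|S|>|T|n/(k+1)$ and that $u_i(T)>k\,u_i(W)$ for all $i\in S$. Since $|T|\le k$, each $i\in S$ approves some $c\in T$ with $h_c>u_i(W)$. Then $c\notin W$, and $i$ approved no winner when $c$ was considered. Each $c$ accounts for at most $n/(k+1)$ such voters, a contradiction. We complete $W$ arbitrarily. ∎

We prove the lower bound in Appendix C.

## 5 Conclusion

The core existence theorem for approval elections does not extend to candidate qualities, even up to a constant factor. A common quality scale still helps: raising the quota by a factor $1+\varepsilon$ permits a utility factor of $\Theta(1/\varepsilon)$, whereas general additive utilities permit no finite factor for $\varepsilon<1$.

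We did not determine the optimal exponent under the Hare quota, which lies between $\frac13$ and $\frac12$. It would also be interesting to find the smallest $\beta$ for which the $(1,\beta)$-value-core is always nonempty.

## A Analysis of the Look-Ahead Rule

*Proof of Lemma 3.1.* Start with $X_1=\emptyset$ and consider the candidates in order of decreasing quality. Add $c$ if its supporters who approve nothing in $X_1$ have budget at least $\mu\kappa_c$. Then $\kappa(X_1)\le b(V)/\mu$.

Let $g_i$ be the highest quality in $A_i\cap X_1$, or $0$ if this set is empty. Let $V'[c]=\{i\in V[c]:h_c\le g_i\}$. For $c\notin X_1$, the voters in $V[c]\setminus V'[c]$ approved nothing in $X_1$ when $c$ was considered, so their budget is below $\mu\kappa_c$.

For $Y\subseteq C$, put $\hat u_i=g_i+\sum_{c\in Y:\,i\in V'[c]}h_c$. Starting from $Y=\emptyset$, apply the following moves while possible:

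- Add $c\notin Y$ if $\sum_{i\in V'[c]}b_ih_c/\hat u_i\ge4\mu\kappa_c$.
- Delete $c\in Y$ if $\sum_{i\in V'[c]}b_ih_c/(\hat u_i-h_c)\le\mu\kappa_c$.

Since $x/2\le\ln(1+x)\le x$ on $[0,1]$, each move raises
$$\sum_{i:\,g_i>0}b_i\ln(\hat u_i/g_i)-\tfrac32\mu\kappa(Y)$$
by at least $\mu\kappa_c/2\ge\frac12$. This potential starts at $0$ and never exceeds $b(V)\ln(1+m)$, which bounds the number of moves.

For $c\in Y$ and $i\in V'[c]$, we have $\hat u_i-h_c\ge\hat u_i-g_i$. Summing the failed deletion conditions over the final $Y$ therefore gives $\mu\kappa(Y)\le b(V)$.

Let $X=X_1\cup Y$, so that $\hat u_i\le2u_i(X)$. For $c\notin X$, the failed addition condition shows that $V'[c]$ contributes at most $8\mu\kappa_c$ to the sum in the lemma. The other supporters contribute at most $\mu\kappa_c$. ∎

Now let $W$ be the output of the look-ahead rule. Every voter who enters has $u_i(W)\ge v_i$.

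**Lemma A.1.** *We have $\kappa(W\setminus X)\le b(V)/q$.*

*Proof.* It suffices to show that nobody overspends. A voter who enters in Step 3 is done at once. A voter who enters in Step 1 or 2 retains $b_it_i/(Rv_i)$. She later pays only for candidates of quality at most $t_i$, and only while her utility is below $t_i$. These candidates have summed quality below $2t_i$, and she pays $b_i/(2Rv_i)$ per unit of quality. ∎

For $c\notin W$ and $i\in V[c]$, define the price
$$\pi_i(c)=b_i\min\Big\{1,\frac{h_c}{8R\,u_i(W)}\Big\}.$$
Call $i$ *far* from $c$ if she is done at the end of round $h_c$ and $t_i\ge Rh_c/2$.

**Lemma A.2.** *For $c\notin W$, the prices of the supporters who are not far from $c$ sum to at most $\big(q+\frac L{2R^2}\big)\kappa_c$.*

*Proof.* Consider the end of round $h_c$. Let $w$ be the budget of the waiting supporters of $c$, and let $\eta=q\kappa_c-w$. Since $c$ was not elected, $\eta>0$ and the bidding supporters offer less than $\eta$. The prices of the waiting supporters thus sum to at most $w$, and those of the bidding supporters to at most $\eta/4$.

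Each remaining supporter who is not far is done and has $t_i=2^jh_c$ for some $0\le j\le L-2$. Her price is at most $b_i/(8R\cdot2^j)$. Let $F_j$ be the total budget of these voters for a given $j$.

Both they and the voters counted in $w$ were waiting at the end of Step 2 of round $2^{j+1}h_c$. There they offered $c$ the fraction $1-x$ of their budgets, where $x=2^{j+1}/R\le\frac12$. Hence $w+F_j<q\kappa_c(1+2x)$, so $F_j<\eta+2^{j+2}\kappa_c/R$. Summing over $j$ gives
$$\sum_{j=0}^{L-2}\frac{F_j}{8R\cdot2^j}\le\frac{2\eta+4L\kappa_c/R}{8R}\le\frac\eta4+\frac{L\kappa_c}{2R^2}.$$
The lemma follows because $w+\eta/2\le q\kappa_c$. ∎

*Proof of Theorem 3.3.* Round the qualities down to powers of two, leaving the costs unchanged. A set that is not $\alpha$-blocked after rounding is not $2\alpha$-blocked originally. The rule has polynomially many rounds.

(a) Take the seed from Lemma 3.1 with $\mu=4/\varepsilon$. Let $q=1-\varepsilon/3$, and let $R$ be the power of two in $[8/\varepsilon,16/\varepsilon)$. By Lemma A.1,
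$$\kappa(W)\le\frac\varepsilon2b(V)+\frac{b(V)}{1-\varepsilon/3}\le(1+\varepsilon)b(V).$$

Every voter who enters has $t_i\ge Ru_i(X)/2$, because either $t_i=t_0\ge Rm$ or she did not enter in Step 1 of round $2t_i$. A voter who is far from $c$ therefore has $u_i(W)\ge t_i\ge\frac R2\max\{h_c,u_i(X)\}$. By Lemma 3.1, the prices of these voters sum to at most $9\mu\kappa_c/(4R^2)\le\frac{9\varepsilon}{64}\kappa_c$. Since $L/(2R^2)\le\varepsilon/16$, Lemma A.2 gives
$$\sum_{i\in V[c]}\pi_i(c)\le\Big(1-\frac\varepsilon3+\frac{13\varepsilon}{64}\Big)\kappa_c<\kappa_c\qquad\text{for all }c\notin W.$$

Suppose that $(S,T)$ $(8R+1)$-blocks $W$. Each $i\in S$ has $u_i(T\setminus W)>8Ru_i(W)$, so her prices for $T\setminus W$ sum to at least $b_i$. Thus $b(S)<\kappa(T\setminus W)$, a contradiction. The final factor is $2(8R+1)\le258/\varepsilon$.

(b) Take $b_i=k/n$, $X=\emptyset$, and $q=\frac{k+1}{k+2}$. Let $R=2^L\ge4$ be minimal with $R^2\ge(k+2)L$, so that $R=O(\sqrt{k\log k})$. Lemma A.1 gives $|W|\le k/q<k+1$. The bound in Lemma A.2 is below $1$.

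Suppose that $(S,T)$ $(10R+1)$-blocks $W$. If $i$ is far from $c$, then $h_c\le2u_i(W)/R$. Since $|T|\le k\le R^2$, such candidates contribute at most $2Ru_i(W)$ to $u_i(T)$. The other candidates of $T\setminus W$ therefore give each $i\in S$ more than $8Ru_i(W)$, and her prices for them sum to at least $b_i$. Lemma A.2 now yields $b(S)<|T|$, a contradiction. ∎

## B Proof of Lemma 4.4

**Construction.** Let $\delta=1/1000$, $B_j=a^{6j}$, $N=B_a$, and $\Delta=\delta a^2N$. For each $j\in[a]$, partition $[N]$ into consecutive *$j$-blocks* of size $B_j$. Any two blocks are nested or disjoint.

For each $r\in[N]$, there is a *filler* voter $p_r$ of budget $8a^3$. For each $(g,x)\in[a]\times[N]$, there is a *chain* with two kinds of voters:

- sponsors $s_1,\dots,s_a$, where $s_j$ has budget $w_j=a+1-j$;
- voters $y_1,\dots,y_a$ of budget $4a$.

Thus $b(V)\le13a^3N$. Each of the following candidates costs exactly the total budget of its supporters.

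- Every filler and every $y$-voter has a private candidate of quality $1$.
- In each chain, for $j\in[a]$, candidate $D_j$ has quality $B_j/4$ and supporters $s_j,y_j$.
- In each chain, for $j\in[a-1]$, candidate $E_j$ has quality $a^4B_j$ and supporters $s_j,y_{j+1}$.
- For every choice of $\delta aN$ chains and $N-N/a^2$ fillers, there is a *trigger* of quality $a^4$. Its supporters are these fillers and the voters $y_1$ of these chains.

Finally, for $(g,r)\in[a]\times[N]$, there is a *joint* candidate $f_{g,r}$ of quality $a$ and cost $8a^3+a^2/8$. It is approved by $p_r$. It is also approved by sponsor $s_j$ of chain $(g,x)$ whenever $x$ and $r$ lie in the same $j$-block.

**Accounting.** Suppose that a multiset $W$ within the cost bound of the lemma is not $\alpha$-blocked. Then $\kappa(W)-b(V)\le\Delta/2$. Moreover,

$$\text{every non-joint candidate }c\text{ has a supporter with utility greater than }h_c/a.\tag{2}$$

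All counts below include multiplicities. For a filler or $y$-voter $v$, let $\nu(v)$ be the number of winners she approves. By (2), $\nu(v)\ge1$. Let $P=\sum_r(\nu(p_r)-1)$, and let $\tau$ be the number of joint winners.

In a given chain, let $d_j$ and $e_j$ be the multiplicities of $D_j$ and $E_j$, with $e_a=0$. Define
$$Q=\sum_jw_j(d_j+e_j-1)+4a\sum_j(\nu(y_j)-1).$$
By the choice of costs,
$$\kappa(W)-b(V)=\sum_{\text{chains}}Q+8a^3P+\frac{a^2}8\tau.$$

The *density* of a sponsor $s_j$ is the number of joint winners she approves, divided by $B_j$. For each $j$, the densities of the sponsors $s_j$ sum to $\tau$ over all chains. For a chain, let $\sigma$ count its sponsors of density above $a$. Then $\sum_{\text{chains}}\sigma\le\tau$. Writing $Q'=Q+a\sigma$, we obtain
$$\sum_{\text{chains}}Q'+8a^3P+\frac{a^2}{16}\tau\le\frac\Delta2.\tag{3}$$

For a chain, let $\omega$ count the indices $j$ with $\nu(y_j)\ge2$. Call the chain *idle* if $d_1=0$ and $\nu(y_1)=1$.

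*Claim 1: Every chain satisfies $Q'\ge\sum_je_j+2a\omega-a\cdot\mathbf 1[\text{idle}]$.*

Since $w_j=w_{j+1}+1$,
$$Q\ge\sum_je_j+w_1(d_1-1)+\sum_{j<a}w_{j+1}(d_{j+1}+e_j-1)+4a\omega.$$
Each term with a weight $w$ is at least $-a$. The first such term is negative only if the chain is idle or $\nu(y_1)\ge2$.

If the term with index $j$ is negative, then $d_{j+1}=e_j=0$. In this case $\nu(y_j)\ge2$, or $\nu(y_{j+1})\ge2$, or $s_j$ has density above $a$. Otherwise $y_{j+1}$ would have utility $1$ and $s_j$ would have utility at most $B_j/4+a^2B_j\le a^3B_j$, contradicting (2) for $E_j$.

Each $y$-voter is blamed for at most two terms. So at most $2\omega+\sigma+\mathbf 1[\text{idle}]$ terms are negative, and the claim follows.

*Claim 2: $W$ contains no trigger.*

Call a chain *touched* if one of its sponsors has density above $1/(4a^2)$. We count these chains as in the dyadic maximal inequality. For fixed $g$, call a block $I$ dense if $W$ contains more than $|I|/(4a^2)$ candidates $f_{g,r}$ with $r\in I$. Chain $(g,x)$ is touched exactly when $x$ lies in a dense block. The maximal dense blocks are disjoint, so at most $4a^2\tau$ chains are touched in total.

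An untouched chain with $\omega=0$ has $d_j=1$ for all $j$. Otherwise, take the largest $j$ with $d_j=0$. Then $e_j=0$, because either $j=a$ or the only winner approved by $y_{j+1}$ is $D_{j+1}$. So $s_j$ has utility at most $B_j/(4a)$. The only winner approved by $y_j$ has quality at most $a^4B_{j-1}\le B_j/(4a)$, where $B_0=1$. This contradicts (2) for $D_j$.

Such a chain is therefore not idle, and its voter $y_1$ approves no elected trigger. By Claim 1, every untouched chain has $Q'\ge0$, and it has $Q'\ge a$ if its voter $y_1$ approves an elected trigger. Touched chains have $Q'\ge-a$.

If $W$ contains a trigger, it follows that
$$\sum_{\text{chains}}Q'\ge a\cdot\delta aN-2a\cdot4a^2\tau=\Delta-8a^3\tau\qquad\text{and}\qquad P\ge\tau-\frac N{a^2}.$$
The left side of (3) is then at least $\Delta-8aN$. This exceeds $\Delta/2$ because $\delta a>16$, a contradiction.

*Claim 3: Fewer than $\delta aN$ chains are idle.*

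Claim 1 and (3) give $8a^3P\le\Delta/2+a^2N$, so $P<N$. Hence fewer than $N/a^2$ fillers approve more than $a^2$ winners. By Claim 2, all other fillers have utility at most $a^3$, and the voter $y_1$ of an idle chain has utility $1$. If $\delta aN$ chains were idle, some trigger would violate (2).

**The Blocking Coalition.** Claims 1 and 3 turn (3) into
$$\sum_{\text{chains}}\Big(\sum_je_j+2a\omega\Big)+8a^3P+\frac{a^2}{16}\tau\le2\Delta.\tag{4}$$
In particular, $\tau\le32\delta N$ and $P\le\delta N$. Let $Y$ be the set of indices $r$ for which $p_r$ has utility exactly $1$. Then $|[N]\setminus Y|\le\tau+P\le33\delta N$.

Call sponsor $s_j$ of chain $(g,x)$ *bad* in any of the following cases.

- We have $e_j\ge1$ or $\nu(y_j)\ge2$. By (4), this applies to at most $2\Delta$ sponsors.
- Her density exceeds $1/(4a)$. This applies to at most $4a^2\tau\le128\Delta$ sponsors.
- Less than half of the $j$-block of $x$ lies in $Y$. This applies to at most $a^2\cdot66\delta N=66\Delta$ sponsors.

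For some $g$, the chains $(g,\cdot)$ contain at most $196\Delta/a$ bad sponsors, whose budget is at most $196\Delta=0.196a^2N$. All sponsors in these chains together have budget at least $a^2N/2$. The good ones therefore have more than $a^2N/8$.

Together with the fillers $p_r$ for $r\in Y$, these good sponsors can afford $T=\{f_{g,r}:r\in Y\}$. Each such filler improves from $1$ to $a$. Each good sponsor $s_j$ has utility at most $B_j/4+B_j/4$ in $W$ and at least $aB_j/2$ in $T$. So $W$ is $\alpha$-blocked, a contradiction. ∎

## C The Lower Bound for the Droop Quota

Let $N=\lfloor k/5\rfloor$, and fix an integer $\ell^*$ with $2^{\ell^*}\ge k^2$. We build a finite tree of candidate sets. We then choose voters so that a stable committee would have to correspond to a node, while every node is blocked.

**The Tree.** Each *ordinary* candidate has a *slot* in $[k]$ and a *level* $\ell\ge0$, which gives it quality $2^{-\ell}$. A *state* of type $(\ell,x,x')$ is a set of candidates in distinct slots, consisting of $x$ candidates of level $\ell$ and $x'$ of level $\ell+1$. We require $1\le x\le2N$ and $0\le x'\le2N$. The state is *terminal* if $\ell=\ell^*$. The root is $\{c_0\}$, where $c_0$ has level $0$.

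For each nonterminal state $X$ in the tree, create a set $T$ of $N$ new candidates of level $\ell+1$. Place them in distinct slots not used by $X$, which is possible because $5N\le k$. Choose a *target* $Z\subseteq X$ as follows:

- If $x'\le N$, let $Z$ consist of one candidate of level $\ell$.
- Otherwise, let $Z$ consist of $N+1$ candidates of level $\ell+1$.

The children of $X$ are all sets $X'\cup T'$ with $X'\subseteq X$, $\emptyset\ne T'\subseteq T$, and
$$\frac{|T'|}N\le\frac{|Z\setminus X'|}{|Z|}.\tag{5}$$
In the first case, a child has fewer candidates of level $\ell$ and at most $2N$ of level $\ell+1$. In the second case, it has no more candidates of level $\ell$ and fewer of level $\ell+1$. So every child is a state, and $(-\ell,x,x')$ decreases lexicographically. Hence the tree is finite.

List the nonterminal states as $X_1,X_2,\dots$, with parents before children. Let $T_j$ and $Z_j$ be the sets chosen for $X_j$, and put $T_0=\{c_0\}$. Then $X_j\subseteq T_0\cup\dots\cup T_{j-1}$.

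**The Voters.** Choose a small rational $\gamma>0$. Put $\sigma_0=0$, and choose positive rationals $\sigma_1,\sigma_2,\dots$ with
$$\sum_j\sigma_j<\gamma\qquad\text{and}\qquad\sum_{i<j}\sigma_i<\frac{\sigma_j}{N(N+1)}\quad\text{for all }j\ge1.$$
There are three kinds of voters.

- For each $z\in Z_j$, a *sponsor of $T_j$* has budget $\sigma_j/|Z_j|$. She approves $z$ and all of $T_j$.
- For each $t\in T_j$ and $t'\in(T_0\cup\dots\cup T_{j-1})\setminus X_j$, a *link* voter of budget $\gamma$ approves $t$ and $t'$.
- Each slot has voters of total budget $1$, arranged in a line. Each candidate in the slot is approved by an initial segment of this line.

Take $\gamma$ so small that sponsors and links have total budget at most $\frac14$. For $t\in T_j$, let $P(t)$ be the set of its supporters other than the sponsors of $T_j$. Choose the segment of $t$ so that $b(P(t))=1-\sigma_j/N$. Every segment then has budget at least $\frac12$.

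Choose $\zeta\le\frac12$ so that $1$ and all budgets are integer multiples of $\zeta$. Split the voters into clones of budget $\zeta$, and add voters until the total budget is $k+1-\zeta$. For $T\ne\emptyset$, the condition $b(S)\ge|T|$ now implies $|S|>|T|n/(k+1)$. Finally, for every set of $1/\zeta$ voters, add a *pool* candidate of quality $2^{-\ell^*}/k^2$ approved by exactly this set.

Suppose that $W$ is in the Droop $(N/3)$-value-core, and let $X$ be its set of ordinary candidates.

*Claim 1: $X$ is empty or a node of the tree.*

Fewer than $1/\zeta$ voters have utility zero, since otherwise they block with a pool candidate. So the supporters of $W$ have total budget at least $k$. Each pool candidate accounts for budget $1$, so the supporters of $X$ have total budget at least $|X|$.

If two members of $X$ shared a slot or a link, this budget would be at most $|X|-\gamma+\sum_j\sigma_j<|X|$. So no two do.

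Assume that $X\ne\emptyset$, and let $j$ be maximal with $T'=X\cap T_j\ne\emptyset$. If $j=0$, then $X$ is the root. Otherwise, the links force $X'=X\setminus T_j$ to be a subset of $X_j$. The sponsor associated with $z\in Z_j\cap X'$ is already counted in $P(z)$. Therefore
$$0\le\sum_{i<j}\sigma_i+\sigma_j\Big(\frac{|Z_j\setminus X'|}{|Z_j|}-\frac{|T'|}N\Big).$$
The bracket is an integer multiple of $1/(N(N+1))$. By the choice of $\sigma_j$, it is nonnegative. This is (5), so $X$ is a child of $X_j$.

*Claim 2: $W$ is blocked.*

If $X$ is empty or terminal, every voter has utility at most $k2^{-\ell^*}\le1/k$. The supporters of $c_0$ have budget $1$ and block with $c_0$.

Otherwise, $X=X_j$ for some $j$. Let $\theta\ge2^{-\ell^*}$ be the quality of the candidates in $T_j$. The sets $P(t)$ for $t\in T_j$ are disjoint. So the supporters of $T_j$ have total budget $N(1-\sigma_j/N)+\sigma_j=N$, and they can afford $T_j$.

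The pool gives each voter utility at most $\theta/k$. A voter in $P(t)$ approves no member of $X_j$, so she improves from at most $\theta/k$ to $\theta$. A sponsor of $T_j$ approves exactly one member of $X_j$, whose quality is at most $2\theta$. She improves from less than $3\theta$ to $N\theta$. All supporters of $T_j$ thus gain a factor greater than $N/3$, a contradiction. This completes the proof of Theorem 4.5. ∎
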